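# Sharp Iteration Bounds and a Counterexample for Decomposition with a Free Pivot Variable

Claude

*Autonomous unpublished manuscript*

**Abstract** The decomposition model FEDIR of Lin, Lucidi, Palagi, Risi and Sciandrone pairs one free variable, the pivot, with each of the other variables. Its convergence theorem assumes that every point of the level set has a free component. We show that this assumption cannot be removed, and we measure its cost. Consider smooth convex problems on a slice of the unit cube, with uncapped steps and with pivots at distance at least $\theta$ from the bounds. For small $\varepsilon$, and for $\theta$ not exponentially small in $n$, the worst-case number of iterations needed to reach accuracy $\varepsilon$ has order $n^2/(\theta^2\varepsilon)$. If the line search point is always taken as the next iterate, the order is $n^2/(\theta\varepsilon)$. If the pivot is also the most free variable, the order is $\log(1/\theta)/\varepsilon$ for small $\theta$ and each fixed $n\ge6$. The lower bounds use convex quadratics and exact line searches. Without the assumption, the model can converge to a nonoptimal point of a six-variable support vector machine problem with Gaussian kernel. This example also shows that the constant in the known sufficient condition $\lambda_{\min}(Q)\ge 2/C$ is optimal.

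**Keywords** Decomposition methods · Worst-case complexity · Degeneracy · Support vector machines

## 1 Introduction

This paper concerns the problem

$$\min\ f(x)\qquad \text{s.t.}\quad e^Tx=b,\quad 0\le x\le e, \tag{1}$$

where $x\in R^n$, $e$ is the vector of ones, and $f$ is convex and continuously differentiable. The dual training problem of a support vector machine (SVM) takes this form after scaling and reflecting its variables.

Lin et al. (Ref. [1]) observed that, if $x_h$ lies strictly between its bounds, the feasible directions among $\pm(e_i-e_h)$ generate the whole feasible cone. Their model FEDIR selects such a *pivot* $h$, searches along one of these $O(n)$ directions, and accepts any point that has a free component and is at least as good as the result. They prove that limit points are stationary if no point of the initial level set has all its components at the bounds (Assumption 6.1 of Ref. [1]). For SVM problems, they verify this assumption when $f(x^0)<0$ and $\lambda_{\min}(Q)\ge2/C$ (Proposition B.1 of Ref. [1]).

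The same assumption underlies the almost cyclic method of Cristofari (Refs. [2, 3]) and its recent analysis by Lee and Yun (Ref. [4]). The rate estimates in Refs. [3, 4] deteriorate as the level set approaches a point without free components. Methods that use no pivot need no such assumption (see, e.g., Refs. [5–8]). In particular, rate certifying pairs give a bound with leading term of order $n^2L/\varepsilon$, where $L$ bounds the curvature along two-variable directions (Refs. [5, 6]). We know of no earlier iteration bound for FEDIR, nor of a lower bound showing that the distance of the pivot from its bounds must enter the complexity.

Suppose that all pivots are at distance at least $\theta$ from the bounds, and that steps are limited only by the box, as in the experiments of Ref. [1]. Under the normalization in Assumption 2.1 below, and for $\varepsilon\le2^{-15}\theta^2L$, we obtain the following worst-case iteration counts.

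- For the general model, the count is $\Theta(n^2L/(\theta^2\varepsilon))$, provided that $2^{1-\lfloor n/4\rfloor}\le\theta\le1/10$.
- If the line search point is always the next iterate, it is $\Theta(n^2L/(\theta\varepsilon))$, for $n\ge6$ and $\theta\le1/10$.
- If the pivot is also the most free variable, it is $\Theta(L\log(1/\theta)/\varepsilon)$, for each fixed $n\ge6$ and $\theta\le10^{-6}$. Here we do not determine the dependence on $n$.

Thus each of the two freedoms offered by the model has a definite price, and a dependence on $\theta$ remains when both are given up. The lower bounds use convex quadratics with general linear terms, and the exact line search that Ref. [1] proposes for quadratics.

We also show that convergence itself can fail without the assumption. For every $\kappa<2$, this happens on a Gaussian SVM problem with $f(x^0)<0$ and $\lambda_{\min}(Q)\ge\kappa/C$. The failure is a form of jamming, a classical phenomenon for feasible direction methods (Ref. [9]).

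Section 2 recalls the model and proves a basic inequality. Sections 3 and 4 contain the upper and lower bounds, and Sect. 5 contains the SVM example. Appendix A proves an auxiliary estimate, and Appendix B adapts the SVM example to the almost cyclic method.

## 2 Notation and Preliminary Results

Let $\mathcal F$ be the feasible set of (1) and $f^*$ the optimal value. The *slack* of variable $i$ is $\min\{x_i,1-x_i\}$, and $\eta(x)$ denotes the largest slack at $x$. The *margin* of the starting point $x^0$ is

$$\eta_*=\min\{\eta(x):x\in\mathcal F,\ f(x)\le f(x^0)\}.$$

Assumption 6.1 of Ref. [1] says that $\eta_*>0$. For Problem (1), an iteration of the model reads as follows.

**Algorithm 2.1** (FEDIR, with parameters $\bar\eta,\beta_u>0$)

- **Step 1.** Choose a pivot $h$ whose slack $\theta_k$ is at least $\min\{\eta(x^k),\bar\eta\}$.
- **Step 2.** For each feasible direction $d=\pm(e_i-e_h)$, $i\ne h$, let $\beta$ be the smaller of $\beta_u$ and the largest feasible step. Call $s=-\nabla f(x^k)^Td$ the *slope* of $d$, and $\sigma=\beta s$ its *score*. Choose $d^k$ of largest score, with associated values $\beta_k,s_k,\sigma_k$.
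- **Step 3.** If $\sigma_k\le0$, stop. Otherwise compute $\lambda_k\in(0,\beta_k]$ by a line search.
- **Step 4.** Set $\tilde x^{k+1}=x^k+\lambda_kd^k$.
- **Step 5.** Choose $x^{k+1}\in\mathcal F$ with $\eta(x^{k+1})>0$ and $f(x^{k+1})\le f(\tilde x^{k+1})$.

The line search is Armijo's, with initial step $\min\{\beta_k,\alpha\}$, decrease parameter $\gamma\in(0,1/2)$ and reduction factor $\rho\in(0,1)$. For quadratic $f$ it may instead be exact, and then we put $\gamma=1/2$ and $\rho=1$.

A run is *basic* if $x^{k+1}=\tilde x^{k+1}$ for all $k$. It has *most free pivots* if $\theta_k=\eta(x^k)$ for all $k$. We write

$$\Delta_k=f(x^k)-f^*,\qquad G_k=f(x^k)-f(x^{k+1}),\qquad N(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\}.$$

**Assumption 2.1**

(a) Along each direction $d=e_i-e_j$, the derivative of $t\mapsto f(x+td)$ is $L$-Lipschitz on feasible segments. Moreover, $L$ is taken large enough that $\Delta_0\le nL$.

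(b) $\min\{\eta_*,\bar\eta\}\ge\theta>0$.

(c) $\beta_u\ge1$ and $\alpha\ge1$.

Under this assumption, $\theta\le\theta_k\le1/2$ and $\beta_k\le1$, so $s_k\ge\sigma_k$. Armijo's test accepts every feasible step not exceeding $s_k/L$. Hence both line searches satisfy

$$G_k\ge\gamma\lambda_ks_k,\qquad\text{and}\qquad \lambda_k=\beta_k\ \text{ or }\ \lambda_k\ge\rho s_k/L. \tag{2}$$

The next result is a localized form, for pivot directions, of the rate certifying inequalities of Refs. [5, 6].

**Proposition 2.1** *Let Assumption 2.1 hold, let $y\in\mathcal F$, and let $w\in\{x^k,\tilde x^{k+1}\}$. Then*

$$f(x^k)-f(y)\le n\sigma_k\max\{1,\|y-w\|_\infty/\theta_k\}. \tag{3}$$

*In particular, $\sigma_k\ge\theta_k\Delta_k/n$.*

*Proof* Put $x=x^k$ and $g=\nabla f(x)$, and let $M$ be the maximum in (3). By convexity and the equality constraint,

$$f(x)-f(y)\le\sum_{i\ne h}(g_i-g_h)(x_i-y_i).$$

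Suppose that term $i$ is positive. The direction of Step 2 that moves $x_i$ toward $y_i$ has slope $|g_i-g_h|$ and admits the step $\min\{\theta_k,|x_i-y_i|\}$. The term is therefore at most $\sigma_k\max\{1,|x_i-y_i|/\theta_k\}$, which is at most $\sigma_kM$ if $x_i=w_i$.

It remains to consider the index $j\ne h$ changed by $d^k$. If its term is positive, it equals $s_k|x_j-y_j|$. This is at most $\sigma_k$ when $|x_j-y_j|\le\beta_k$. Otherwise $\beta_k\ge\theta_k$, and the term is at most $s_k\beta_k+s_k|w_j-y_j|\le2\sigma_kM$. Adding the terms proves (3). The last assertion follows by taking $y$ optimal. □

## 3 Upper Bounds on the Number of Iterations

In this section, the constants in $O(\cdot)$ depend only on $\gamma$ and $\rho$.

For $\Delta=2^{-j}\Delta_0$, $j\ge0$, the iterations with $\Delta/2<\Delta_k\le\Delta$ form a *phase*. Within a phase we put $\delta=\Delta/(2n)$, so that

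$$\delta\le L/2,\qquad \sigma_k\ge\theta_k\delta,\qquad \sum_kG_k\le2n\delta. \tag{4}$$

Only phases with $\Delta>\varepsilon$ contribute to $N(\varepsilon)$, and over these phases

$$\sum 1/\delta\le4n/\varepsilon. \tag{5}$$

**Proposition 3.1** *Under Assumption 2.1, every run satisfies $N(\varepsilon)=O(n^2L/(\theta^2\varepsilon))$.*

*Proof* By (2) and (4),

$$G_k\ge\gamma\min\{\sigma_k,\rho\sigma_k^2/L\}\ge\gamma\rho\theta^2\delta^2/L.$$

A phase therefore has $O(nL/(\theta^2\delta))$ iterations. Now use (5). □

For basic runs, we distinguish three kinds of iteration within a phase.

- Iteration $k$ is *long* if $\lambda_k>\beta_k/2$. Then $G_k\ge\gamma\sigma_k/2$.
- It is *steep* if it is not long and $\beta_k\le5\theta_k$. Then $s_k\ge\delta/5$ and $G_k\ge\gamma\rho\delta^2/(25L)$. Hence a phase has $O(nL/\delta)$ steep iterations.
- It is *flat* if it is not long and $\beta_k>5\theta_k$. Then $\theta_k<1/5$, the pivot moves away from its nearest bound, and $\rho\sigma_k/L\le\lambda_k\le1/2$.

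A flat iteration may decrease $f$ very little, but it moves the pivot toward the interior. The next two proofs show that undoing this movement requires a decrease of $f$.

**Proposition 3.2** *Under Assumption 2.1, every basic run satisfies $N(\varepsilon)=O(n^2L/(\theta\varepsilon))$.*

*Proof* By (4), a phase has $O(n/\theta)$ long iterations. To count the flat ones, define $\psi$ on $[0,1]$ by

$$\psi(0)=0,\qquad \psi'(t)=1/\max\{t,\theta\}\quad(0<t<1/2),\qquad\psi(1-t)=\psi(t).$$

This function is concave and $(1/\theta)$-Lipschitz. The potential $\Phi(x)=\sum_i\psi(x_i)$ takes values in $[0,n/(2\theta)]$.

If $\beta_k\le5\theta_k$, then $s_k\ge\delta/5$. By (2), $\Phi$ decreases by at most $2\lambda_k/\theta\le10G_k/(\gamma\theta\delta)$.

Now let $\beta_k>5\theta_k$, and put $t=\theta_k$. By the symmetry $x\mapsto e-x$, we may suppose that the pivot increases from $t$, while another variable decreases from a value $u\ge\beta_k>5t$. A step $\lambda$ changes $\Phi$ by

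$$\chi(\lambda)=\psi(t+\lambda)+\psi(u-\lambda)-\psi(t)-\psi(u).$$

The function $\chi$ is concave, and $\chi(\lambda)=\chi(u-t-\lambda)$ on $[0,u-t]$. Almost everywhere on $[0,t]$, we have $\chi'\ge1/(2t)-1/(4t)$. Consequently,

$$\chi(\lambda)\ge\frac{\min\{\lambda,t\}}{4t}\ \text{ on }[0,u-2t],\qquad \chi(\lambda)\ge0\ \text{ on }[0,u-t].$$

In a flat iteration, $\rho t\delta/L\le\lambda_k\le u/2\le u-2t$, so $\Phi$ increases by at least $\rho\delta/(4L)$. In a long iteration, $\lambda_k\le u$, so $\Phi$ decreases by at most $2t/\theta\le4G_k/(\gamma\theta\delta)$.

By (4), the decreases of $\Phi$ in a phase add up to at most $20n/(\gamma\theta)$. Its increases therefore add up to $O(n/\theta)$, and there are $O(nL/(\theta\delta))$ flat iterations. This bound also covers the other two kinds, and (5) completes the proof. □

**Proposition 3.3** *Let Assumption 2.1 hold and let $\varepsilon\le\theta L$. Every basic run with most free pivots satisfies*

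$$N(\varepsilon)=O\big(2^nn^2L\log(1/\theta)/\varepsilon\big).$$

*Proof* Here $\theta_k=\eta(x^k)$. After a flat iteration the old pivot has slack at least $\min\{\theta_k+\lambda_k,3/10\}$, so

$$\theta_{k+1}\ge\theta_k+\min\{\rho\sigma_k/L,\ \theta_k/2\}. \tag{6}$$

Moreover, every iteration satisfies

$$\theta_k-\theta_{k+1}\le\frac{5\theta_kG_k}{\gamma\sigma_k}. \tag{7}$$

For flat iterations this follows from (6), and for long ones from $G_k\ge\gamma\sigma_k/2$. For steep ones, use $\theta_k-\theta_{k+1}\le\lambda_k\le G_k/(\gamma s_k)$ and $s_k\ge\sigma_k/(5\theta_k)$.

Put $\ell=\log_2(1/\theta)$. Fix a phase and one of the at most $\ell$ numbers $\mu\in\{1/4,1/8,\dots\}$ with $2\mu\ge\theta$. We count the long and flat iterations with $\mu<\theta_k\le2\mu$.

Call iteration $k$ *relevant* if $\theta_k>\mu$ and $\min\{\theta_k,\theta_{k+1}\}\le4\mu$. All the iterations to be counted are relevant. Let $P_k$ be the projection of $\theta_k$ onto $[\mu,4\mu]$. It can decrease only at a relevant iteration, and when it does, (7) gives

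$$P_k-P_{k+1}\le\frac{4\mu}{\theta_k}(\theta_k-\theta_{k+1})\le\frac{20\mu G_k}{\gamma\sigma_k}. \tag{8}$$

For $z\in\{0,1\}^n$, let $\phi_z$ be the minimum of $f$ on $\{y\in\mathcal F:\|y-z\|_\infty\le4\mu\}$, whenever this set is nonempty. Each such set has diameter at most $4\mu$ in the maximum norm. At a relevant iteration, $x^k$ or $x^{k+1}$ belongs to one of these sets. For the corresponding $z$, Proposition 2.1 gives

$$0\le f(x^k)-\phi_z\le4n\sigma_k. \tag{9}$$

Discard the iterations for which no $\phi_z$ is at most $f(x^k)$, since they are not relevant. For the others, let $\phi(k)$ be the largest such value. Let $p(k)$ be the least integer $p\ge0$ with

$$f(x^k)-\phi(k)\le8n\,2^p\mu\delta.$$

The left-hand side is at most $2n\delta$, so $p(k)\le\ell+1$. Since $f(x^k)$ decreases, iterations with the same pair $(\phi(k),p(k))$ form a consecutive block.

Consider a block with $p(k)=p$. By (4) and (9), its relevant iterations satisfy $\sigma_k\ge2^p\mu\delta$. Excluding its last iteration, the decreases $G_k$ add up to at most $8n\,2^p\mu\delta$. Thus $\sum G_k/\sigma_k\le8n$, where the sum runs over the relevant iterations other than the last one of the block.

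It follows that the block has $O(n)$ relevant long iterations. By (8), the decreases of $P_k$ in the block add up to $O(n\mu)$, and hence so do its increases. By (6), each flat iteration to be counted increases $P_k$ by at least $\mu\min\{\rho2^p\delta/L,1/2\}$. The block therefore contributes $O(n(1+2^{-p}L/\delta))$ iterations.

Summing over $p$, $z$ and $\mu$, and adding the steep iterations, we obtain $O(2^nn\ell(\ell+L/\delta))$ iterations in the phase. There are at most $1+\log_2(nL/\varepsilon)$ phases. Since $\ell\le\log_2(L/\varepsilon)$, this number times $\ell$ is $O(nL/\varepsilon)$. Together with (5), this proves the claim. □

## 4 Lower Bounds on the Number of Iterations

Multiplying $f$ by a positive constant does not change the runs. We may therefore fix $L=5$, and we suppose that

$$0<\varepsilon\le2^{-12}\theta^2,\qquad\beta_u\ge1,\qquad\text{the line search is exact}. \tag{10}$$

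The constants in $\Omega(\cdot)$ are absolute.

The examples have an *anchor* $v$, which secures the margin, *receivers* $r_i$, and *donors* whose values are written as $1-y_i$. The number $b$ is determined by the starting point. At all the iterates considered, the partial derivative of $f$ with respect to the pivot is zero. We can thus reach dimension $n$ by adding variables that start at zero and do not appear in $f$. Their directions have slope zero and are never selected.

**Proposition 4.1** *Let (10) hold, put $q=\lfloor n/4\rfloor-1$, and let $2^{-q}\le\theta\le1/10$. There are a convex quadratic problem (1) and a starting point, satisfying Assumption 2.1(a) and $\eta_*\ge\theta$, for which some run with most free pivots has*

$$N(\varepsilon)\ge\frac{q^2}{32\,\theta^2\varepsilon}.$$

*Proof* Take an anchor, receivers $r_1,\dots,r_{2q+1}$, and donors $1-y_0,\dots,1-y_{2q+1}$. Set $\delta=2\varepsilon/q$, $c_i=2^{-i}$ for $i\le q$, and $c_i=1$ for $i>q$. Define

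$$f=\tfrac12(v-2\theta)^2-\delta\sum_ic_ir_i-4\theta\delta y_0,$$

and start from $v=2\theta$, $r=0$, $y=0$. Assumption 2.1(a) holds. On the level set,

$$\tfrac12(v-2\theta)^2\le(q+3)\delta\le8\varepsilon\le\theta^2/2,$$

so $\eta_*\ge\theta$.

Every $t\in[0,q]$ can be written as $\sum_ic_ir_i$ with $r_1,\dots,r_{2q}\in\{0,1\}$ and $0\le r_{2q+1}\le2^{-q}$. Complete this vector to a feasible point $x(t)$ by setting $v=2\theta$, $y_0=0$, and $y_i=r_i$ for $i\ge1$. Then $f(x(t))=-\delta t$, and the anchor is the only most free variable at $x(t)$.

Take the anchor as pivot. A direction that increases a receiver has score at most $2\theta\delta$. The only other descent direction increases $v$ and $y_0$, and it has the larger score $4\theta\delta(1-2\theta)$. The exact step along it is $4\theta\delta$, and it decreases $f$ by $8\theta^2\delta^2$.

Step 5 therefore allows $x^k=x(8\theta^2\delta k)$ as long as the argument is at most $q$. We have $f^*\le f(x(q))=-2\varepsilon$, whereas $f(x^k)>-\varepsilon$ for $k<q^2/(32\theta^2\varepsilon)$. □

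**Remark 4.1** In this example $b$ is not an integer, so every feasible point has a free component. The construction of the run remains valid for $\varepsilon=1$ and $\theta=2^{-q}$, $q\ge4$. Hence Assumption 6.1 of Ref. [1] permits runs that need $\Omega(2^{n/2})$ iterations to reach a fixed accuracy, with $L$ and $\Delta_0$ bounded.

**Remark 4.2** Assumption 2.1(c) matters. If a valid $\theta$ is known in advance and one sets $\beta_u=\theta$, the proof of Proposition 2.1 still gives $\sigma_k\ge\theta\Delta_k/n$. Then $s_k\ge\Delta_k/n$, and a phase has $O(nL/\delta+n/\theta)$ iterations. However, no choice of pivot direction or stepsize removes the term $n/\theta$ from the general model. At $x(t)$, no such step from the anchor decreases $f$ by more than $2\theta\delta$. Thus Step 5 allows $x^k=x(2\theta k)$, which gives $N(\varepsilon)\ge q/(4\theta)$.

The remaining examples do not use the freedom of Step 5. Put $m=\lfloor n/2\rfloor-1\ge2$. There are an anchor, $m$ receivers, $m$ donors, and a variable $p$ that serves as pivot and does not appear in $f$. We write $R=\sum_ir_i$ and $Y=\sum_iy_i$, and for $u\in R^m$ we define

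$$W(u)=\frac1{2(m-1)}\sum_{i<j}(u_i-u_j)^2.$$

The derivative $\partial_iW(u)$ equals $u_i$ minus the mean of the other components. The curvature of $W$ is $1$ along $e_i$ and at most $4$ along $e_i-e_j$.

A *down move* decreases $p$ and increases some $r_i$. An *up move* increases $p$ and some $y_i$. Up moves will have small slopes but large feasible steps, and Step 2 will prefer them whenever $p$ is small.

**Proposition 4.2** *Let (10) hold, and let $n\ge6$ and $\bar\eta=\theta\le1/10$. There are a convex quadratic problem (1) and a starting point, satisfying Assumption 2.1(a) and $\eta_*\ge1/4$, for which some basic run has*

$$N(\varepsilon)\ge\frac{m^2}{256\,\theta\varepsilon}.$$

*This run keeps its first pivot for as long as Step 1 permits.*

*Proof* Set $\delta=4\varepsilon/m$ and

$$f=\tfrac12(v-\tfrac12)^2+W(r)+W(y)-\delta R-4\theta\delta Y.$$

Start from $v=1/2$, $p=\theta$, $r_i=2\delta(i-1)/m$ and $y=4\theta r$. Then $f(x^0)\le2m\delta^2$, and Assumption 2.1(a) holds. On the level set, $\frac12(v-\frac12)^2\le2m\delta\le1/32$, so $\eta_*\ge1/4$.

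Let $K=m^2/(256\theta\varepsilon)$. We show by induction that, for $k\le K$:

- the components of $r$, once sorted, form an arithmetic progression of difference $2\delta/m$;
- those of $y$ form one of difference $8\theta\delta/m$;
- $v=1/2$ and $\theta\le p\le5\theta$;
- $R$ and $Y$ have each increased by at most $8\theta\delta k\le m/8$.

These properties imply that $p$ is an admissible pivot and that $p,r_i,y_i\le1/2$. They also give $\partial f/\partial r_i\in[-2\delta,0]$ and $\partial f/\partial y_i\in[-8\theta\delta,0]$, with the left endpoints attained at the smallest components. Hence only down moves and up moves can be descent directions.

The best down move uses the smallest $r_i$ and has score $2\delta p$. The best up move uses the smallest $y_i$ and has a score in $[4\theta\delta,8\theta\delta]$. A down move is therefore selected only if $p\ge2\theta$, and its exact step is $2\delta\le\theta$. An up move is selected only if $p\le4\theta$, and its exact step is $8\theta\delta\le\theta$.

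Either move turns the smallest term of a progression into the largest, and it preserves $\theta\le p\le5\theta$. The sum $Y$ grows by at most $8\theta\delta$ per iteration. Since $p$ never falls below its initial value, the total increase of $R$ is at most that of $Y$. This completes the induction.

Along these iterates $W(r)$ and $W(y)$ are constant, so $f$ decreases by at most $(1+4\theta)\delta m/8<\varepsilon$. On the other hand, adding $1/2$ to all the initial components of $r$ and $y$ preserves feasibility and decreases $f$ by more than $2\varepsilon$. Thus $\Delta_k>\varepsilon$ for $k\le K$. □

In this example the receivers soon have more slack than $p$. To handle most free pivots, we let $p$ follow a slowly rising target.

**Proposition 4.3** *Let (10) hold, and let $n\ge6$ and $\theta\le10^{-6}$. There are a convex quadratic problem (1) and a starting point, satisfying Assumption 2.1(a) and $\eta_*\ge\theta$, for which every basic run with most free pivots has*

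$$N(\varepsilon)=\Omega\big(n^2\log(1/\theta)/\varepsilon\big).$$

*Proof* Set $\delta=2^{11}\varepsilon/m\le\theta^2/4$, $B=1+32/m\le17$, and $w=BR-Y$. Define

$$f=\tfrac12(v-2\theta)^2+W(r)+W(y)-\delta R+\tfrac12\delta w^2.$$

Start from $v=2\theta$, $p=64\theta$ and $r=y=0$. The last term adds at most $\delta(B+1)^2\le1$ to the curvature along a two-variable direction, so Assumption 2.1(a) holds. On the level set, $\frac12(v-2\theta)^2\le\delta m\le\theta^2/2$, so $\eta_*\ge\theta$.

Put $T=64\theta+32R/m$. While $v$ is unchanged, we have $p=64\theta+Y-R$ and $w=T-p$. We claim that, as long as $T\le2^{-9}$, the pivot is $p$, each iteration is a down or up move on a smallest component, and

$$T/16\le p\le5T. \tag{11}$$

Initially $p=T$. Suppose that the earlier iterations were as claimed, that (11) holds, and that $T\le2^{-9}$. Then $-4T\le w\le T$ and $|Bw|\le1/4$. The slopes of down and up moves are, respectively,

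$$\delta(1-Bw)-\partial_iW(r)\qquad\text{and}\qquad\delta w-\partial_iW(y).$$

Their curvatures are at least $1$, so an exact step never exceeds its slope. Since $T$ has not decreased, Proposition A.1 applies to $r$ with $a=5\delta/4$ and to $y$ with $a=\delta T$. It gives

$$\partial_iW(r)\le\tfrac54\delta,\qquad\max r-\min r\le\tfrac{15}4\delta,\qquad\max y-\min y\le3\delta T. \tag{12}$$

*The pivot.* By (11), $4\theta\le p\le1/2$ and $R/m\le p/2-2\theta$. Also $Y/m\le(R+p)/m\le p-2\theta$. By (12), all $r_i$ and $y_i$ are smaller than $p$, and so is $v$. Thus $p$ is the only most free variable.

*The direction.* The best down move uses a smallest $r_i$. Its largest feasible step is $p$, and its slope lies in $[3\delta/4,5\delta]$. A direction that decreases some $r_i$ has slope at most $\delta/2$, and one that decreases some $y_i$ has slope at most $7\delta T<\delta/2$. Both have largest feasible step below $p$, so neither is selected. Directions involving $v$ have slope zero. Finally, the best up move uses a smallest $y_i$. Its largest feasible step is $1-p\ge1/2$, and its slope lies in $[\delta w,\delta w+3\delta T]$.

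*Preservation of (11).* An up move requires $w>-3T$, that is, $p<4T$. It leaves $T$ unchanged and has length at most $4\delta T$, so it preserves (11). A down move requires $5\delta p\ge\delta w/2$, that is, $p\ge T/11$. It decreases $p$ by at most $5\delta$ and increases $T$ by at most $80\delta$. Since $T\ge64\theta\ge352\delta$, we have $T/11-5\delta\ge(T+80\delta)/16$. This proves the claim.

To count the iterations, put $U=1088\theta+32Y/m$. From $R\le Y+64\theta$ we obtain $T\le U$. Each iteration increases $Y$ by at most $4\delta T$, and hence multiplies $U$ by at most $1+128\delta/m$. Therefore $T\le2^{-9}$ for all

$$k\le\frac m{128\delta}\ln\frac{2^{-9}}{1088\theta}=\frac{m^2}{2^{18}\varepsilon}\ln\frac1{557056\,\theta}.$$

For $\theta\le10^{-6}$, the right-hand side is $\Omega(n^2\log(1/\theta)/\varepsilon)$.

At these iterates, $f\ge-\delta R\ge-2^{-14}\delta m$. At the feasible point with $r=y=2^{-9}e$ and the initial values of $v$ and $p$, we have $f=-2^{-9}\delta(m-1)\le-2^{-10}\delta m$. Hence $\Delta_k>2^{-11}\delta m=\varepsilon$. □

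## 5 Failure of Convergence on SVM Training Problems

Given inputs $u^i$ with labels $a_i\in\{-1,1\}$, consider

$$\min\ F(\omega)=\tfrac12\omega^TQ\omega-e^T\omega\qquad\text{s.t.}\quad a^T\omega=0,\quad0\le\omega\le Ce, \tag{13}$$

where $Q_{ij}=a_ia_j\exp(-\|u^i-u^j\|^2)$. Substitute $\omega_i=Cx_i$ if $a_i=1$, and $\omega_i=C(1-x_i)$ otherwise. This gives Problem (1) with $f(x)=F(\omega)$. It maps runs of FEDIR to runs of FEDIR, with $\bar\eta$, $\beta_u$ and $\alpha$ divided by $C$.

By Propositions 6.1 and B.1 of Ref. [1], all limit points are optimal if $f(x^0)<0$ and $\lambda_{\min}(Q)\ge2/C$. No smaller constant suffices.

**Proposition 5.1** *For every $\kappa<2$ there is a problem (13), with six distinct inputs and $\lambda_{\min}(Q)\ge\kappa/C$, that has the following property. For all values of the algorithm parameters and for either line search, some run of FEDIR with $f(x^0)<0$ converges to a nonoptimal point.*

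*Proof* Fix $c$ with $\max\{1,\kappa\}<c<2$, and put $A=\exp(1)/c$. Let $\epsilon_0,\dots,\epsilon_4$ be orthonormal vectors. For small $t>0$, take $a=(1,-1,1,-1,-1,-1)$ and

$$u^1=t\epsilon_0,\qquad u^2=-t\epsilon_0,\qquad u^3=\epsilon_1+3At\epsilon_0,\qquad u^j=\epsilon_{j-2}-7At\epsilon_0\quad(j=4,5,6).$$

Set $C=c/(1-\exp(-4t^2))$. The objective is invariant under permutations of the indices $4,5,6$.

We have $Q(t)=Q(0)+O(t^2)$. The Gaussian kernel is strictly positive definite, so the null space of $Q(0)$ is spanned by $(1,1,0,0,0,0)$. First-order perturbation of this simple eigenvalue gives

$$\lambda_{\min}(Q(t))=1-\exp(-4t^2)+O(t^4).$$

Thus $C\lambda_{\min}(Q)\to c>\kappa$ as $t\to0$.

Let $z=(1,0,0,1,1,1)$, which corresponds to $\omega=C(1,1,0,0,0,0)$. For $0\le\tau\le1$, the point $\tau\omega$ is feasible and $F(\tau\omega)=C(c\tau^2-2\tau)$. Taking $\tau=1$ and $\tau=1/c$ gives

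$$f(z)=C(c-2)<0,\qquad f(z)-f^*\ge C(c-1)^2/c>0.$$

Furthermore,

$$C^{-1}\partial_if(z)=C\big[\exp(-\|u^i-u^1\|^2)-\exp(-\|u^i-u^2\|^2)\big]-a_i,$$

so that, as $t\to0$,

$$C^{-1}\nabla f(z)\to(c-1,\ 1-c,\ 2,\ -6,\ -6,\ -6). \tag{14}$$

Fix $t$ so small that $C\lambda_{\min}(Q)\ge\kappa$ and that, on a neighborhood of $z$, each component of $C^{-1}\nabla f$ is within $1/10$ of its value in (14).

For an ordering $(i,j,l)$ of $\{4,5,6\}$ and a small $s>0$, consider the feasible point

$$x=z+s(2e_3-e_i-e_j). \tag{15}$$

If $2s\le\bar\eta$, Step 1 must choose $h=3$. Since $\partial_3f$ is the largest partial derivative, the descent directions of Step 2 are $e_2-e_3$, $e_i-e_3$ and $e_j-e_3$. For $s\le\beta_u$, the first has score at most $6.4\,Cs$, and the other two have score at least $7.8\,Cs$. By symmetry, we may suppose that $e_i-e_3$ is selected.

Its slope is bounded away from zero. Hence, for all sufficiently small $s$, either line search takes the full step $s$ and returns $\tilde x=z+s(e_3-e_j)$. At Step 5, choose

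$$x^+=\tilde x+\tfrac s2(e_j-e_l)=z+\tfrac s2(2e_3-e_j-e_l). \tag{16}$$

This is the midpoint of $\tilde x$ and its image under the exchange of $j$ and $l$. Strict convexity gives $f(x^+)<f(\tilde x)$. Moreover, $x^+$ has the form (15), with $s/2$ in place of $s$. Starting with $s$ small enough, we obtain a run with $f(x^0)<0$ that converges to $z$. □

**Remark 5.1** The correction in (16) is the kind of cache step proposed in Sect. 7 of Ref. [1]. Suppose that the cache holds columns $3,\dots,6$. Then $e_j-e_l$ is the maximal violating direction at $x$ among the cached indices outside the working pair, and $s/2$ is its exact stepsize. The code FEDIR-SVM of Ref. [1] also tries the maximal violating pair of the whole problem, and Proposition 5.1 does not apply to that code.

## Appendix A: Technical Result

The following estimate was used in the proof of Proposition 4.3.

**Proposition A.1** *Let $m\ge2$ and $a\ge0$. Suppose that $u\in R^m$ is obtained from $0$ by finitely many updates. Each update increases one smallest component, to a value at most $a$ above the mean of the other components. Then $\partial_iW(u)\le a$ for all $i$, and $\max u-\min u\le3a$.*

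*Proof* The inequality $\partial_iW\le a$ holds initially and after each update of component $i$. Updates of other components decrease $\partial_iW$. This proves the first assertion.

Let $u_*\ge0$ be the final minimum. The minimum never decreases, so a component that exceeds $u_*$ is never updated again. List the components that exceed $u_*$ in the order in which they did so, and let $\zeta_1,\dots,\zeta_l$ be their excesses, where $l\le m-1$. The update rule gives

$$\zeta_i\le a+\frac{\zeta_1+\dots+\zeta_{i-1}}{m-1}.$$

By induction, $\zeta_i\le a(1+1/(m-1))^{i-1}\le3a$. □

## Appendix B: The Almost Cyclic Method

Consider the safeguarded method of Ref. [3], as stated in Algorithm 1 of Ref. [4]. Each cycle chooses a pivot, for which a most free variable is always allowed, and pairs it with the other variables in an arbitrary order. The Armijo steps are capped so that the pivot retains at least a fraction $\xi\in(0,1)$ of its slack at each step. Although every iterate then has a free component, the assumption on the level set is still needed.

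**Proposition B.1** *There is a problem (13) with four distinct inputs on which, for every $\xi\in(0,1)$, some run of the safeguarded method with most free pivots converges to a nonoptimal point.*

*Proof* Keep the first four inputs in the proof of Proposition 5.1. The point $z=(1,0,0,1)$ is not optimal, by the same argument. Near $z$, by (14), $\partial_3f$ is the largest partial derivative and $\partial_4f$ is the smallest, each separated from the others by a positive constant. Therefore pivot $3$ always decreases and pivot $4$ always increases. Close enough to $z$, Armijo's test accepts the largest step allowed by the box and the cap.

For small $s>0$, start at

$$z+s(\xi-1,\ 0,\ 1,\ -\xi).$$

The most free variable is $3$. Visiting $1,4,2$ in this order changes $x-z$ successively to

$$\xi s(0,0,1,-1),\qquad\xi^2s(0,0,1,-1),\qquad\xi^2s(0,\ 1-\xi,\ \xi,\ -1).$$

The most free variable is now $4$. Visiting $2,3,1$ gives

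$$\xi^3s(0,0,1,-1),\qquad\xi^4s(0,0,1,-1),\qquad\xi^4s(\xi-1,\ 0,\ 1,\ -\xi).$$

Two cycles thus replace $s$ by $\xi^4s$, and the iterates converge to $z$. □
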